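# On the Rate in the Glivenko-Cantelli Theorem for Classes of Sets Closed under Translation and Magnification

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a class of Borel sets in $\mathbb R^N$ which is closed under translations and under dilations by all factors $t\ge1$. Suppose that it obeys the Glivenko-Cantelli theorem for one absolutely continuous distribution. We prove that the error then decays like a power of the sample size for every bounded density with bounded support. Moreover, for some $d<N$, the theorem extends to all distributions absolutely continuous with respect to $d$-dimensional Hausdorff measure, and the measure-theoretic boundaries of the sets have dimension at most $d$. If some labelling of $k$ uniform random points of the unit cube is unattainable with probability above $1/2$, both the exponent and $N-d$ can be taken to be $c_N/k$. For the rate and for the admissible distributions, the order $1/k$ is best possible. If only dyadic dilations are allowed, there need be no polynomial rate.

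Let $X_1,X_2,\dots$ be independent random points of $\mathbb R^N$ with distribution $P$, realized as the coordinates of a product space, and let $P_n$ be the empirical distributions. For a non-empty class $\mathfrak A$ of Borel sets put
$$G_n=\sup_{A\in\mathfrak A}|P_n(A)-P(A)|.$$
The theorem of Glivenko and Cantelli says that $G_n\to0$ a.s. for the half-lines.

Topsøe [14] proved the same for much larger classes when $P\ll\lambda$ (Lebesgue measure). His class $\mathfrak A_\eta$ of "non diffuse" sets consists of the Borel sets $A$ with the following property: for each $x\in\partial A$ and $\delta>0$, some open ball of radius $\eta(\delta)$, with centre at distance at most $\delta$ from $x$, misses $\partial A$. He showed that $G_n\to0$ a.s. for this class if $P\ll\lambda$ and $\limsup_{\delta\to0}\eta(\delta)/\delta>0$ ([14], Theorem 4). Among the questions he raised are these:

1) How fast is the convergence?

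2) Are sufficient conditions of his kind essentially necessary?

3) What happens when the limit is not $0$?

For general classes the convergence can be arbitrarily slow. The classical examples, however, share a simple property. Call $\mathfrak A$ *magnifiable* if
$$A\in\mathfrak A,\quad a\in\mathbb R^N,\quad t\ge1\qquad\Longrightarrow\qquad a+tA\in\mathfrak A .$$
The half-spaces, the convex sets and the lower layers form magnifiable classes. So do the unions of open balls of radius at least $1$, and the classes $\mathfrak A_\eta$ with $\eta(\delta)=b\min(\delta,1)$. We shall see that this property alone, with no assumption on the shape of the sets, permits an answer to the three questions.

For $\sigma\in\{0,1\}^k$ let $M_\sigma$ be the set of configurations on which the labelling $\sigma$ is missing:
$$M_\sigma=\{x\in(\mathbb R^N)^k:\ \text{no } A\in\mathfrak A \text{ has } 1_A(x_i)=\sigma_i \text{ for all } i\}.$$
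Put $Q_0=[0,1)^N$. The *order* of $\mathfrak A$ is the least $k\ge2$ such that $M_\sigma\cap Q_0^k$ has inner Lebesgue measure greater than $1/2$ for some $\sigma\in\{0,1\}^k$. If there is no such $k$, the order is infinite. A class of finite order may well shatter infinite sets, as the plane convex sets do.

We do not assume that $G_n$ is measurable. "A.s." means outside a null set, and $E^*$ denotes outer expectation. Hausdorff measure is denoted by $\mathcal H^d$.

**Theorem 1.** *For a magnifiable class the following conditions are equivalent.*

(a) *For some $P\ll\lambda$ we have $\limsup G_n<1/2$ a.s.*

(b) *The class has finite order.*

(c) *There is a $\kappa>0$ such that $G_n=O(n^{-\kappa})$ a.s. whenever $P$ has a bounded density with bounded support.*

(d) *There is a $d<N$ such that $G_n\to0$ a.s. whenever the non-atomic part of $P$ is absolutely continuous with respect to $\mathcal H^d$.*

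*If they fail, then $G_n\ge1/2$ with outer probability one, for every $n$ and every $P\ll\lambda$.*

The constants depend on the class only through its order. Let $\mathfrak N_j$ be the decomposition of $Q_0$ into half-open cubes of side $2^{-j}$, the *dyadic cubes of level $j$*, and write $\ell(Q)$ for the side of $Q$. For a signed measure $\mu$ on $Q_0$ put
$$[\mu]_s=\sup_{Q\text{ dyadic}}|\mu|(Q)\,\ell(Q)^{s-N}.$$
This quantity does not increase with $s$. It equals $1$ for the uniform distribution, and for $s>0$ it is finite for many singular measures.

**Theorem 2.** *There are constants $c,C>0$, depending only on $N$, such that the following holds for every magnifiable class of order at most $k$.*

(i) *If $P(Q_0)=1$ and $[P]_{c/k}<\infty$, then*
$$E^*G_n\le C\,[P]_{c/k}\;n^{-c/k}\qquad(n\ge1),$$
*and $G_n=O(n^{-c/k})$ a.s.*

(ii) *$G_n\to0$ a.s. for every $P$ whose non-atomic part is absolutely continuous with respect to $\mathcal H^{N-c/k}$.*

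(iii) *If $P$ has a density in $L^p$ for some $p>1$ and a finite moment of some positive order, then $G_n=O(n^{-\kappa})$ a.s. for some $\kappa>0$.*

Thus one sample size controls all the others. If $P$ is uniform on $Q_0$ and $G_m<1/2$ on an event of probability $3/4$, the order turns out to be at most $2m$. Hence $E^*G_n\le Cn^{-c/(2m)}$ for every $n$.

Theorem 3 below deals with the second question. It shows that the sets must be non diffuse in a measure-theoretic sense, and in Topsøe's own sense if they satisfy a two-sided density bound. Theorem 4 shows how far the results are sharp.

We recall the background. Blum [2] treated lower layers in 1955, and Ranga Rao [10] convex sets in 1962. Vapnik and Chervonenkis [16] gave a necessary and sufficient entropy condition in 1971. In 1987 Talagrand [13] characterized the Glivenko-Cantelli classes by the existence of missing labellings inside every set of positive measure. The equivalence of (b) with convergence for all $P\ll\lambda$ can be deduced from his theorem and the density theorem, but that argument gives neither a rate nor any singular $P$. Van Handel [15] proved in 2013 that a separable class obeying the theorem for *every* $P$ has finite bracketing numbers, which may however grow arbitrarily fast.

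Polynomial rates are known for particular classes, such as the convex sets (Stute [12]) and sets with smooth boundaries (see Dudley [4]). They rest on entropy estimates drawn from the geometry of the class. The closest general result known to me is that, for suitably measurable classes, convergence *uniformly over all $P$* forces finite Vapnik-Chervonenkis dimension and hence the rate $n^{-1/2}$ (see [4]). Here convergence is assumed for a single distribution.

The difficulty is that $M_\sigma$ is only known to contain a set of positive measure. It may have no interior, and a singular measure might seem free to avoid it. We shall show that invariance under a continuum of dilations makes any Borel set of configurations regular when it is tested against product measures.

From now on $c$ and $C$ denote positive constants which depend only on $N$ and may change from line to line.

## Configurations in Measures of Large Dimension

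A *homothety* is a map $gx=a+tx$ with $t>0$. It acts on $(\mathbb R^N)^k$ coordinatewise, and a set $W\subset(\mathbb R^N)^k$ is called *invariant* if $gW=W$ for every homothety $g$.

We write $dg$ for the uniform probability distribution of $(a,t)$ on $[0,\frac12]^N\times[\frac14,\frac12]$. These homotheties satisfy $gQ_0\subset Q_0$ and $g^{-1}Q_0\subset[-2,4]^N$. Functions on $Q_0$ are extended by zero, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product.

**Lemma 1.** *Let $f\in L^2(Q_0)$ have integral zero over every cube of $\mathfrak N_j$, and let $u\in L^2(\mathbb R^N)$. Then*
$$\int|\langle f\circ g,u\rangle|\,dg\le C\,2^{-j/3}\|f\|_2\|u\|_2 .$$

*Proof.* For fixed $t$, the function $a\mapsto\int f(a+tx)u(x)\,dx$ has Fourier transform $\hat f(\xi)\hat u(-t\xi)$. By Plancherel's theorem and the substitutions $\zeta=t\xi$, $\tau=1/t$,
$$\int|\langle f\circ g,u\rangle|^2dg\le C\|u\|_2^2\,\sup_\zeta\int_2^4|\hat f(\tau\zeta)|^2d\tau .$$
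We bound the last integral in two ways.

On each cube of $\mathfrak N_j$ we may subtract a constant from the exponential in the definition of $\hat f$. This gives $|\hat f(\xi)|\le C2^{-j}|\xi|\,\|f\|_2$, so the integral is at most $C4^{-j}|\zeta|^2\|f\|_2^2$.

Next let $e=\zeta/|\zeta|$, and let $p(y)$ be the integral of $f$ over the hyperplane $x\cdot e=y$. The sections of $Q_0$ have bounded area, so $\|p\|_2\le C\|f\|_2$. Since $\hat f(re)=\hat p(r)$, Plancherel's theorem on the line bounds the integral by $C|\zeta|^{-1}\|f\|_2^2$.

Now $\min(4^{-j}|\zeta|^2,|\zeta|^{-1})\le2^{-2j/3}$, and the Cauchy-Schwarz inequality finishes the proof. ∎

For a signed measure $\mu$ on $Q_0$, let $\mu^{(j)}$ be the function equal to $\mu(Q)/\lambda(Q)$ on each $Q\in\mathfrak N_j$. Then $|\mu^{(j)}|\le2^{sj}[\mu]_s$. For a Borel set $W\subset(\mathbb R^N)^k$, let $W_j$ be the function on $Q_0^k$ obtained by averaging $1_W$, with respect to Lebesgue measure, over each product of $k$ cubes from $\mathfrak N_j$.

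**Lemma 2.** *Let $W\subset(\mathbb R^N)^k$ be an invariant Borel set, and let $0<s\le1/(12k)$. For signed measures $\mu_1,\dots,\mu_k$ on $Q_0$ with $[\mu_i]_s<\infty$, and for $j\ge0$,*
$$\Big|\int(1_W-W_j)\,d\mu_1\cdots d\mu_k\Big|\le C^k\,2^{-j/12}\prod_i[\mu_i]_s .$$

*Proof.* We may assume $[\mu_i]_s\le1$. For $f_1,\dots,f_k\in L^2(Q_0)$ put
$$T[f_1,\dots,f_k](x)=\int t^{Nk}\prod_if_i(gx_i)\,dg .$$
This function vanishes outside $[-2,4]^{Nk}$, and
$$\|T[f_1,\dots,f_k]\|_2^2=\iint\prod_i\langle t^Nf_i\circ g,\;t'^Nf_i\circ g'\rangle\,dg\,dg' .$$
The $i$-th factor is at most $\|f_i\|_2^2$ in absolute value. If one of the $f_i$ has integral zero over all cubes of $\mathfrak N_j$, we apply Lemma 1 to that factor and get
$$\|T[f_1,\dots,f_k]\|_1\le6^{Nk/2}\|T[f_1,\dots,f_k]\|_2\le C^k2^{-j/6}\prod_i\|f_i\|_2 .\tag{1}$$

Let $T_j=T[\mu_1^{(j)},\dots,\mu_k^{(j)}]$. Changing one argument at a time, we write $T_{j+1}-T_j$ as a sum of $k$ terms to which (1) applies. All the arguments have $L^2$ norm at most $2^{s(j+1)}$. Hence
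$$\|T_{j+1}-T_j\|_1\le kC^k2^{-j/6}2^{sk(j+1)}\le C^k2^{-j/12}.$$
So $T_j$ converges in $L^1$ to a function $T$, with $\|T-T_j\|_1\le C^k2^{-j/12}$.

Consider the signed measure
$$\pi(V)=\int(\mu_1\times\dots\times\mu_k)(gV)\,dg.$$
The function $T_j$ is the density of the measure formed in the same way from the $\mu_i^{(j)}\lambda$. Testing against continuous functions of compact support, we see that these measures converge weakly to $\pi$. Therefore $\pi$ has density $T$. Since $W$ is invariant,
$$(\mu_1\times\dots\times\mu_k)(W)=\pi(W)=\int_WT,$$
$$\int W_j\,d\mu_1\cdots d\mu_k=\int_W\prod_i\mu_i^{(j)}(x_i)\,dx=\int_WT_j .$$
The lemma follows. ∎

The next lemma says that a measure of dimension close to $N$ cannot avoid a large invariant set.

**Lemma 3.** *There is a $\gamma\in(0,\frac1{12}]$, depending only on $N$, with the following property. Let $W\subset(\mathbb R^N)^k$ be an invariant Borel set with $\lambda^k(W\cap Q_0^k)\ge3/8$. Let $\mu$ be a probability measure on $Q_0$ with $[\mu]_{\gamma/k}\le1$. Then, for every $J\ge0$,*
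$$\int_W\prod_i\mu^{(J)}(x_i)\,dx\ge4^{-Nk-1}.$$

*Proof.* Put $s=\gamma/k$, $h_j=\mu^{(j)}$, $f_j=h_{j+1}-h_j$ and $\varepsilon_j=2^{s(j+1)}-1$. For $i\le j+1$, the function $h_i$ is a probability density bounded by $1+\varepsilon_j$. Taking norms on $Q_0$, we have
$$\|h_i-1\|_2^2=\int h_i^2-1\le\varepsilon_j,\qquad\|h_i-1\|_1=2\int(h_i-1)^+\le2\varepsilon_j .$$
In particular $\|f_j\|_2\le2\varepsilon_j^{1/2}$ and $\|f_j\|_1\le4\varepsilon_j$. We claim that
$$\iint\Big|\int_{Q_0}(f_j\circ g)(h_i\circ g')\,d\lambda\Big|\,dg\,dg'\le C2^{-j/3}\varepsilon_j\qquad(i\le j+1).\tag{2}$$

Write $h_i=(h_i-1)+1$. The contribution of $h_i-1$ satisfies the bound by Lemma 1. The constant $1$ contributes the mean of $t^{-N}|\int_{gQ_0}f_j|$. Only those cubes of $\mathfrak N_j$ which meet the boundary of $gQ_0$ matter in this integral, and a given cube does so with $dg$-probability at most $4N2^{-j}$. So this contribution is at most $C2^{-j}\|f_j\|_1$, and (2) is proved.

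On $Q_0^k$ define
$$U_j(x)=\int\prod_{l=1}^kh_j(gx_l)\,dg.$$
Then $U_0=1$, and in $L^2(Q_0^k)$
$$\langle U_j,U_i\rangle=\iint\Big(\int_{Q_0}(h_j\circ g)(h_i\circ g')\,d\lambda\Big)^kdg\,dg' .$$
For indices at most $j+1$, the inner integral lies between $0$ and $4^{s(j+1)}$. By the mean value theorem and (2), we obtain for $i\le j+1$
$$|\langle U_{j+1}-U_j,U_i\rangle|\le Ck\,4^{sk(j+1)}2^{-j/3}\varepsilon_j\le C\gamma\,(j+1)2^{-j/12}.$$
In the last step we used $\varepsilon_j\le s(j+1)2^{s(j+1)}$ and $sk=\gamma\le1/12$. Consequently
$$\|U_J-1\|_2^2=\sum_{j<J}\langle U_{j+1}-U_j,\;U_{j+1}+U_j-2U_0\rangle\le C\gamma .$$
Choose $\gamma$ so that this is at most $1/64$. Then $\int_{W\cap Q_0^k}U_J\ge\frac38-\frac18=\frac14$.

On the other hand, by invariance, each $g$ under consideration satisfies
$$\int_{W\cap Q_0^k}\prod_lh_J(gx_l)\,dx\le t^{-Nk}\int_W\prod_lh_J(y_l)\,dy .$$
As $t\ge1/4$, the lemma follows. ∎

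## Glivenko-Cantelli Results for Magnifiable Classes

To pass from measures to samples we use a cut norm. For a bounded Borel function $F$ on $(\mathbb R^N)^k$ and finite measures $\mu_i$, put
$$\|F\|_{\mu_1,\dots,\mu_k}=\sup\Big|\int F(x)\prod_if_i(x_i)\,d\mu_1\cdots d\mu_k\Big|,$$
the supremum being over Borel functions with $|f_i|\le1$. It is enough to use rational-valued step functions on finite unions of cubes with dyadic vertices. Hence the suprema in the next lemma are measurable.

We need the standard symmetrization and contraction inequalities ([9], Lemma 6.3 and Theorem 4.12). For a countable, uniformly bounded family of Borel functions $\Phi$, and random signs $\epsilon_j$ independent of each other and of the sample, they give
$$E\sup_\Phi\Big|\int|\Phi|\,d(P_r-P)\Big|\le4\,E\sup_\Phi\Big|\frac1r\sum_{j\le r}\epsilon_j\Phi(X_j)\Big| .\tag{3}$$

**Lemma 4.** *Let $|F|\le1_{D^k}$, where $D$ is a Borel set with $P(D)\le q$. Suppose that $n\ge k$ and $nq\ge k^2$, and let each $\mu_i$ be either $P$ or $P_n$. Then*
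$$E\|F\|_{\mu_1,\dots,\mu_k}\le\|F\|_{P,\dots,P}+8k^2q^k(nq)^{-1/2}.$$

*Proof.* Put $r=\lfloor n/k\rfloor\ge n/(2k)$ and take $k$ disjoint blocks of $r$ observations. Let $\tilde\mu_i$ be the empirical distribution of the $i$-th block if $\mu_i=P_n$, and let $\tilde\mu_i=P$ otherwise.

Suppose that $l$ of the $\mu_i$ equal $P_n$. The integral defining the norm is then an average over $n^l$ tuples of indices. The contribution of the tuples with a repeated index is bounded, uniformly in the $f_i$, by a random variable with mean at most
$$q^{k-l}\sum_{m\ge1}\binom lm q^{l-m}(k/n)^m\le q^k\big(e^{k^2/(nq)}-1\big)\le\frac{2k^2q^k}{nq}.$$
Here $m$ counts the positions which repeat an earlier index.

The contribution of the other tuples is a factor at most $1$ times the average, over all permutations of the sample, of the same integral formed with the $\tilde\mu_i$. Hence
$$E\|F\|_{\mu_1,\dots,\mu_k}\le E\|F\|_{\tilde\mu_1,\dots,\tilde\mu_k}+\frac{2k^2q^k}{nq}.$$

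We now replace the empirical $\tilde\mu_i$ by $P$, one at a time. At the $i$-th place, condition on the product $\mu'$ of the other $k-1$ measures, which is independent of the $i$-th block. Writing the $i$-th variable first, put
$$\Phi(x)=\int F(x,y)\prod_{m\ne i}f_m(y_m)\,d\mu'(y).$$
With a measure $\rho$ in the $i$-th place, the norm equals $\sup_\Phi\int|\Phi|\,d\rho$. By (3), the replacement changes its conditional mean by at most
$$4\int E\Big|\frac1r\sum_j\epsilon_jF(X_j,y)\Big|\,d\mu'(y)\le4\sqrt{q/r}\;\mu'(D^{k-1}),$$
the sum being over the $i$-th block. By independence of the blocks, $E\mu'(D^{k-1})\le q^{k-1}$. So the total change is at most $6k^{3/2}q^k(nq)^{-1/2}$. ∎

For a magnifiable class we have
$$gM_\sigma\subset M_\sigma\qquad\text{whenever } gx=a+tx,\ 0<t\le1.\tag{4}$$
Indeed, if $A$ realizes $\sigma$ on $gx$, then $g^{-1}A$ belongs to the class and realizes $\sigma$ on $x$.

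Now fix a magnifiable class $\mathfrak A$ of finite order $k$, and a labelling $\sigma$ as in the definition of the order. The configurations in $Q_0^k$ with $|x_1-x_2|_\infty<1/16$ have measure at most $1/8$. So $M_\sigma\cap Q_0^k$ contains a compact set of measure at least $3/8$ on which $|x_1-x_2|_\infty\ge1/16$.

Let $W$ be the union of all homothetic images of this compact set. Then $W$ is invariant and $\sigma$-compact, and $\lambda^k(W\cap Q_0^k)\ge3/8$. By (4),
$$W\cap Q^k\subset M_\sigma\qquad\text{for every dyadic cube } Q \text{ of level at least } 4.\tag{5}$$

Put $s=\gamma/k$. Let $K\ge1$ and let $4\le I\le J$ be integers. For dyadic cubes $Q$ of level between $4$ and $I$, put
$$F_Q=(1_W-W_J)1_{Q^k},\qquad q_Q=K\ell(Q)^{N-s/2}.$$

**Lemma 5.** *Let $\rho_0,\rho_1$ be finite measures on $Q_0$ with $[\rho_0]_{s/2}\le K$.*

(i) *For each $Q$ as above,*
$$\|F_Q\|_{\rho_0,\dots,\rho_0}\le C^k2^{-(J-I)/12}q_Q^k .$$

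(ii) *Let $Z=\sum_Qq_Q^{-k}\|F_Q\|_{\rho_{\sigma_1},\dots,\rho_{\sigma_k}}$, the sum being over these cubes. For every $A\in\mathfrak A$,*
$$\sum_{R\in\mathfrak N_J}\min\{\rho_1(R\cap A),\rho_0(R\setminus A)\}\le CK\big(2^{-sI/2}+Z^{1/k}\big).$$

*Proof.* (i) Let $Q$ have level $i$, and map it onto $Q_0$ by a homothety. This preserves $W$ and turns $W_J$ into $W_{J-i}$. For $|f|\le1$, it turns the restriction of $f\rho_0$ to $Q$ into a signed measure with $[\,\cdot\,]_s\le q_Q$. Now apply Lemma 2.

(ii) Denote the minimum by $\beta_R$ and the sum by $\beta$. We may assume $\beta>0$. Let $\nu$ be the measure which spreads the mass $\beta_R$ uniformly over $R$, for each $R\in\mathfrak N_J$.

Among the dyadic cubes of level at least $4$, choose $Q$ so as to maximize $\nu(Q)\ell(Q)^{s-N}$. Since $\nu$ has constant density on each $R$, the maximum is attained at a level $i\le J$. Some cube of level $4$ has mass at least $2^{-4N}\beta$, and $2^{-4s}\ge1/2$. Therefore
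$$\tfrac12\beta\,\ell(Q)^{N-s}\le\nu(Q)\le\rho_0(Q)\le K\ell(Q)^{N-s/2}.\tag{6}$$
If $i>I$, this gives $\beta\le2K2^{-sI/2}$, as required.

Suppose that $i\le I$. Restrict $\nu$ to $Q$, normalize it, and map $Q$ onto $Q_0$. By the choice of $Q$, the resulting probability measure $\mu$ has $[\mu]_s\le1$. Its density is $\mu^{(J-i)}$. Lemma 3 gives
$$\nu^k(W\cap Q^k)\ge4^{-Nk-1}\nu(Q)^k .$$

There are measures $\nu_1\le1_A\rho_1$ and $\nu_0\le1_{A^c}\rho_0$ which both give mass $\beta_R$ to each $R$. Their product $\nu_{\sigma_1}\times\dots\times\nu_{\sigma_k}$ is carried by configurations on which $A$ realizes $\sigma$. By (5) it vanishes on $W\cap Q^k$. Its integral of $W_J1_{Q^k}$ depends only on the masses $\beta_R$, and so equals $\nu^k(W\cap Q^k)$. Thus
$$\|F_Q\|_{\rho_{\sigma_1},\dots,\rho_{\sigma_k}}\ge4^{-Nk-1}\nu(Q)^k .$$
By (6), $\nu(Q)\ge\beta q_Q/(2K)$. Hence $\beta\le CKZ^{1/k}$. ∎

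*Proof of Theorem 2.* We may take $k$ to be the order itself. Let $P$ be any distribution on $\mathbb R^N$, and let $B\subset Q_0$ be a Borel set with $[1_BP]_{s/2}\le K$, where $K\ge1$. Put
$$\Delta_n=\sup_{A\in\mathfrak A}|P_n(A\cap B)-P(A\cap B)|.$$
We first prove that
$$E^*\Delta_n\le CKn^{-c/k}.\tag{7}$$

Let $L=12N+13$. If $n<\max(k^4,2^{8NL})$, then $n^{1/k}\le C$ and (7) is trivial. Otherwise put
$$I=\Big\lfloor\frac{\log_2n}{2NL}\Big\rfloor\ge4,\qquad J=LI,\qquad\rho_0=1_BP,\qquad\rho_1=1_BP_n .$$
Then $2^{NJ}\le\sqrt n$ and $2^{-(J-I)/12}=2^{-(N+1)I}$.

The cubes of Lemma 5 have $P(Q\cap B)\le q_Q$ and $nq_Q\ge n2^{-NI}\ge\sqrt n\ge k^2$. In particular $(nq_Q)^{-1/2}\le2^{-NJ/2}\le2^{-(N+1)I}$. Apply Lemma 4 to $F_Q1_{B^k}$ and use (i), Lemma 5. It follows that each term of $Z$ has mean at most $C^k2^{-(N+1)I}$. There are at most $2^{NI+1}$ terms, so
$$EZ^{1/k}\le(EZ)^{1/k}\le C2^{-I/k}.$$

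For each $R\in\mathfrak N_J$ and each $A$ we have
$$\rho_1(R\cap A)-\rho_0(R\cap A)\le\min\{\rho_1(R\cap A),\rho_0(R\setminus A)\}+|\rho_1(R)-\rho_0(R)| .$$
We sum over $R$ and use (ii), Lemma 5:
$$\sup_{A\in\mathfrak A}\big(\rho_1(A)-\rho_0(A)\big)\le CK\big(2^{-sI/2}+Z^{1/k}\big)+\sum_R|\rho_1(R)-\rho_0(R)| .$$
The right-hand side is measurable. Its last sum has mean at most $(2^{NJ}/n)^{1/2}\le n^{-1/4}$. Since $2^{-I}\le2n^{-1/(2NL)}$, the whole right-hand side has mean at most $CKn^{-c/k}$. The complements of the sets in $\mathfrak A$ form a magnifiable class of the same order, which gives the bound for the opposite sign. This proves (7).

A bound $E^*\Delta_n=O(n^{-\kappa})$ with $0<\kappa\le1$ implies $\Delta_n=O(n^{-\kappa/4})$ a.s. To see this, put $n_i=\lceil i^{4/\kappa}\rceil$. Markov's inequality and the Borel-Cantelli lemma, applied to measurable majorants, show that a.s. $\Delta_{n_i}\le n_i^{-\kappa/2}$ for large $i$. For $n_i\le n<n_{i+1}$ we then have
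$$\Delta_n\le\Delta_{n_i}+(n-n_i)/n=O(1/i).$$
Taking $B=Q_0$ and decreasing $c$, so that in particular $c\le\gamma/2$, we obtain (i). By translation, the estimates hold in every unit cube.

For (ii), let $d=N-c/k$ and let $P'$ be the non-atomic part of $P$. Let $B_K$ be the set of points $x\in Q_0$ which are not atoms and satisfy $P'(Q)\le K\ell(Q)^d$ for every dyadic $Q\ni x$. Then $[1_{B_K}P]_{c/k}\le K$.

The points of $Q_0\setminus B_K$ which are not atoms are covered by the maximal dyadic cubes violating the inequality, and these satisfy $\sum\ell(Q)^d\le1/K$. Hence the points of $Q_0$ which are not atoms and lie in no $B_K$ form an $\mathcal H^d$-null set, and so a $P'$-null set. The same holds in all integer translates of $Q_0$.

Given $\varepsilon>0$, we can therefore split $\mathbb R^N$ into finitely many atoms, finitely many sets on which $\Delta_n\to0$ a.s., and a remainder of probability below $\varepsilon$. The strong law gives $\limsup G_n\le\varepsilon$ a.s.

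For (iii), let $b>0$ be the order of a finite moment. Apply (7), in each unit cube of $[-r,r)^N$ with $r$ an integer, to the set where the density is at most $K$. This gives
$$E^*G_n=O\big(r^NKn^{-c/k}+K^{1-p}+r^{-b}\big).$$
Let $K$ and $r$ grow like sufficiently small powers of $n$, and pass to an a.s. bound as above. ∎

*Proof of Theorem 1.* The preceding proof, applied in finitely many unit cubes, shows that (b) implies (c). By (ii), Theorem 2, it also implies (d). Each of (c) and (d) implies (a).

Suppose that the order is infinite. Then every $M_\sigma$ has inner Lebesgue measure zero. Otherwise, by (4), $M_\sigma\cap Q_0^k$ would have inner measure $p>0$. The labelling obtained by repeating $\sigma$ $r$ times would then be missing with inner probability at least $1-(1-p)^r$, which exceeds $1/2$ for large $r$.

Let $P\ll\lambda$, and let $V\subset(\mathbb R^N)^n$ be a Borel set of samples on which $G_n<1/2$. A set of the class containing one sample from $V$ has probability above $1/2$. A set of the class disjoint from such a sample has probability below $1/2$. Hence
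$$V\times V\subset M_\sigma,\qquad\sigma=(1,\dots,1,0,\dots,0),\tag{8}$$
with $n$ ones and $n$ zeros. It follows that $P^n(V)=0$. Thus $\{G_n\ge1/2\}$ has outer probability one.

Finally, divide the observations into consecutive blocks of lengths $n_i$, with $(n_1+\dots+n_{i-1})/n_i\to0$. A product of sets of outer probability one has outer probability one ([5], 254L). So, with outer probability one, every block has discrepancy at least $1/2$, and then $\limsup G_n\ge1/2$. Thus (a) fails. ∎

*Remark.* If $P$ is uniform and $P^m(V)\ge3/4$, then (8) shows that the order is at most $2m$, as was claimed after Theorem 2.

As for the third question, an a.s. limit of $G_n$ for a magnifiable class and $P\ll\lambda$ must belong to $\{0\}\cup[\frac12,1]$. All these values occur for the uniform distribution on $Q_0$. The class of all Borel sets gives $1$.

For $\frac12\le p<1$, take the homothetic images of the set where the first coordinate has fractional part below $p$. By Kronecker's theorem, almost every sample is missed by images of arbitrarily small period, so $G_n\ge p$ a.s. Images of period at most $\varepsilon$ have probability within $\varepsilon$ of $p$. The others meet $Q_0$ in a bounded number of slabs, to which the classical theorem applies. Hence $G_n\to p$ a.s.

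We turn to the geometry of the sets.

**Theorem 3.** *Let $\mathfrak A$ be magnifiable. If its order is at most $k$, then* (i) *and* (ii) *hold for every $A\in\mathfrak A$, with constants depending only on $N$.*

(i) *For every $j\ge0$,*
$$\sum_{R\in\mathfrak N_j}\min\{\lambda(R\cap A),\lambda(R\setminus A)\}\le C2^{-cj/k}.$$

(ii) *The points at which $A$ has neither Lebesgue density $0$ nor density $1$ form a set of Hausdorff dimension at most $N-c/k$.*

(iii) *Suppose that, for some $\theta>0$, every $A\in\mathfrak A$ and its complement both have measure at least $\theta\delta^N$ in each ball of radius $\delta\le1$ centred on $\partial A$. Then the conditions of Theorem 1 hold if and only if $\mathfrak A\subset\mathfrak A_\eta$, where $\eta(\delta)=b\min(\delta,1)$ for some $b\in(0,1]$.*

*Proof.* (i) We may assume $j\ge8$. Use Lemma 5 with $\rho_0=\rho_1=1_{Q_0}\lambda$, $K=1$, $J=j$ and $I=\max(4,\lfloor j/L\rfloor)$, where $L=12N+13$. Part (i) of the lemma gives $Z\le C^k2^{-I}$, and part (ii) gives the assertion.

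(ii) Let $x$ be such a point. The relative measure of $A$ in a ball about $x$ is continuous in the radius. So there are an $\varepsilon>0$ and arbitrarily small radii $r$ for which it lies in $[\varepsilon,1-\varepsilon]$.

If $4r\le2^{-j}<8r$, the ball lies in a cube of side $2^{-j}$ with vertices in $2^{-j-1}\mathbb Z^N$. In this cube both $A$ and its complement have measure at least $c\varepsilon2^{-Nj}$. Cubes of this side belong to $2^N$ translated dyadic grids. By (i), applied to translates of $A$, only $O(2^{j(N-c/k)})$ of those with this property meet a given bounded set.

For fixed $\varepsilon$, the points lying in such cubes for infinitely many $j$ therefore form a set of dimension at most $N-c/k$. Now take the union over rational $\varepsilon$.

(iii) Sufficiency follows from Theorem 4 of [14]. Conversely, let the order be $k$, and fix $j$ so that the bound in (i) is less than $4^{-N}\theta$.

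Given $A\in\mathfrak A$, $x\in\partial A$ and $\delta\le1$, magnify the cube with centre $x$ and side $\delta/\sqrt N$ onto $Q_0$. By (i), this cube has a subcube of side $r=2^{-j}\delta/\sqrt N$ in which $A$ or its complement has measure less than $\theta(r/4)^N$. By the density assumption, no point of $\partial A$ is at distance less than $r/4$ from the centre of the subcube. For $\delta>1$ we use the ball found for $\delta=1$. So $b=2^{-j-2}/\sqrt N$ will do. ∎

It remains to examine how far the exponent can be improved and the invariance weakened.

**Theorem 4.** (i) *For every $k\ge6$ there is a class of order at most $k$, invariant under all homotheties, such that for the uniform distribution on $Q_0$*
$$E^*G_n\ge\tfrac12(4n)^{-6/k}\qquad\text{for all large } n.$$
*For the same class there is a $P$ on $Q_0$ with $[P]_{3/k}<\infty$ and $G_n=1$ a.s. for all $n$.*

(ii) *There is a class invariant under translations and under dilations by $2^j$, $j\in\mathbb Z$, such that for the uniform distribution $G_n\to0$ a.s., while*
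$$E^*G_n\ge\tfrac12(\log_24n)^{-2}\qquad\text{for infinitely many } n.$$
*If only translation invariance is required, the right-hand side can be replaced by any sequence tending to $0$.*

It is enough to treat $N=1$. In higher dimensions we take the products of the sets with $\mathbb R^{N-1}$, and of the measures with the uniform distribution.

Let $\mathfrak S(m,\varepsilon)$ consist of the finite subsets of $[0,1)$ whose points are at mutual distance at least $1/m$, and for each of whose points $y$ the fractional part of $my$ is less than $\varepsilon$. In a uniform sample of size $n\le m/4$, keep the points which satisfy the last condition and are at distance at least $1/m$ from all other sample points. They form a null set in $\mathfrak S(m,\varepsilon)$. So any class containing $\mathfrak S(m,\varepsilon)$ has
$$E^*G_n\ge\varepsilon(1-2n/m)\ge\varepsilon/2\qquad(n\le m/4).\tag{9}$$

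*Proof of (i), Theorem 4.* Put $\varepsilon_m=m^{-6/k}\ge1/m$. Let $\Gamma\subset[0,1)$ be a self-similar Cantor set of dimension $1-3/k$. The class consists of all homothetic images of the finite subsets of $\Gamma$ and of the members of $\mathfrak S(m,\varepsilon_m)$, $m\ge m_0$.

The lower bound follows from (9) with $m=4n$. The natural measure on $\Gamma$ serves as $P$. We show that the labelling $(1,\dots,1)$ of length $k$ is missing with probability above $1/2$ when $m_0$ is large.

The $k$-tuples contained in an image of $\Gamma$ lie in a locally Lipschitz image of $\mathbb R^2\times\Gamma^k$. This set has dimension at most $k-1$ and is null. The tuples with $|y_1-y_2|<1/16$ have measure at most $1/8$.

Suppose that some other tuple $y\in[0,1)^k$ is mapped by $y\mapsto a+ty$ into a member of $\mathfrak S(m,\varepsilon_m)$. Then $1/m\le t\le16$ and $|a|\le16$. Round $a$ and $t$ upwards to multiples $a',t'$ of $m^{-2}$. Each number $m(a'+t'y_i)$ is then within $3\varepsilon_m$ of an integer.

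For fixed $a',t'$, since $mt'\ge1$, this event has probability at most $(12\varepsilon_m)^k=12^km^{-6}$. There are at most $Cm^4$ pairs $(a',t')$. It suffices to choose $m_0$ with $C12^k\sum_{m\ge m_0}m^{-2}<1/4$. ∎

*Proof of (ii), Theorem 4.* Let $\varepsilon_i=4^{-i}$ and $m_i=2^{2^i}$. Take all translates and dyadic dilates of the members of $\mathfrak S(m_i,\varepsilon_i)$, $i\ge1$. The lower bound is (9) with $n=m_i/4$.

Let two distinct points of $[0,1)$, at distance $u$, lie in one set of index $i$. Then, for some $t\in2^{\mathbb Z}$, the number $m_itu$ lies in $[1,m_i]$ and is within $\varepsilon_i$ of an integer. This requires $t\ge1/m_i$. For each such $t$ it confines $u$ to a set of measure at most $4\varepsilon_i\min(1,1/t)$. Hence these pairs lie in a Borel set $V_i$ with
$$\lambda^2(V_i)\le8\varepsilon_i(\log_2m_i+2),$$
and these bounds are summable.

The sets of index below $i_0$ have bounded cardinality, so their contribution to $G_n$ tends to $0$ a.s. For all the others we have, a.s.,
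$$P_n(A)^2\le\frac1n+(P_n\times P_n)\Big(\bigcup_{i\ge i_0}V_i\Big).$$
By the strong law for $U$-statistics, $\limsup G_n^2\le\sum_{i\ge i_0}\lambda^2(V_i)$ a.s. Letting $i_0\to\infty$ gives $G_n\to0$ a.s.

With translations alone, only $t=1$ occurs and $\lambda^2(V_i)\le8\varepsilon_i$. The $m_i$ may then grow as fast as we please, and (9) gives the last assertion. ∎

*Remark.* The class in (i), Theorem 4 is beyond the reach of the method of [14], even when the space is decomposed as in Lemma 2 of that paper. As is remarked there, the method would give uniform convergence for every sequence of random measures obeying the strong law. For $N=1$, let $U$ be uniform and take the uniform distributions on the grids $(U+2^{-j}\mathbb Z)\cap[0,1)$. They obey the strong law by Jessen's theorem on dyadic Riemann sums [7]. Yet for large $j$ each is carried by a null set of the class. In particular, the density assumption in (iii), Theorem 3 cannot be omitted.

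*Acknowledgements.* Several devices are adapted from other subjects. Averaging configurations over a group and estimating in $L^2$ is used for distance problems by Greenleaf, Iosevich, Liu and Palsson [6]. Separating a coarse main term from a high-frequency error follows Bourgain [3]. Passing to a cube on which a measure of large dimension is nearly uniform appears in Kuca, Orponen and Sahlsten [8]. Lemma 4 is a variant of the sampling estimates for cut norms in [1] and [11]. The use of missing labellings, and of outer measure in place of measurability assumptions, comes from Talagrand [13].

## References

1. Alon, N., Fernandez de la Vega, W., Kannan, R., Karpinski, M.: Random sampling and approximation of MAX-CSPs. J. Comput. System Sci. **67**, 212–243 (2003).
2. Blum, J.R.: On the convergence of empiric distribution functions. Ann. Math. Statist. **26**, 527–529 (1955).
3. Bourgain, J.: A Szemerédi type theorem for sets of positive density in $\mathbb R^k$. Israel J. Math. **54**, 307–316 (1986).
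4. Dudley, R.M.: Uniform central limit theorems, 2nd ed. Cambridge: Cambridge University Press 2014.
5. Fremlin, D.H.: Measure theory, Vol. 2. Colchester: Torres Fremlin 2001.
6. Greenleaf, A., Iosevich, A., Liu, B., Palsson, E.: A group-theoretic viewpoint on Erdős-Falconer problems and the Mattila integral. Rev. Mat. Iberoam. **31**, 799–810 (2015).
7. Jessen, B.: On the approximation of Lebesgue integrals by Riemann sums. Ann. of Math. **35**, 248–251 (1934).
8. Kuca, B., Orponen, T., Sahlsten, T.: On a continuous Sárközy-type problem. Int. Math. Res. Not., 11291–11315 (2023).
9. Ledoux, M., Talagrand, M.: Probability in Banach spaces. Berlin: Springer 1991.
10. Ranga Rao, R.: Relations between weak and uniform convergence of measures with applications. Ann. Math. Statist. **33**, 659–680 (1962).
11. Rudelson, M., Vershynin, R.: Sampling from large matrices: an approach through geometric functional analysis. J. ACM **54**, Art. 21 (2007).
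12. Stute, W.: Convergence rates for the isotrope discrepancy. Ann. Probab. **5**, 707–723 (1977).
13. Talagrand, M.: The Glivenko-Cantelli problem. Ann. Probab. **15**, 837–870 (1987).
14. Topsøe, F.: On the Glivenko-Cantelli theorem. Z. Wahrscheinlichkeitstheorie verw. Geb. **14**, 239–250 (1970).
15. van Handel, R.: The universal Glivenko-Cantelli property. Probab. Theory Related Fields **155**, 911–934 (2013).
16. Vapnik, V.N., Chervonenkis, A.Ya.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. **16**, 264–280 (1971).
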